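# Sequential Hiring from Crew-Level Output: Minimax Regret and the Value of Staggered Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Chao and Duenyas (2026) study a firm that staffs $m$ positions from a pool of $k$ workers under costly and delayed replacements. Their firm observes each worker's output. We determine how far their guarantee extends when the firm observes only the total output of each crew of $g$ positions, and workers change crews only by being rehired. For $k\ge 2m$, we find the minimax regret over $T$ periods up to logarithmic factors. Let $c$ be the replacement cost, and let $D$ bound the expected longest of any $m$ delays. Below the trivial cap $mT$, the cost adds $(cg^2k^2mT)^{1/3}+ck$ to the frictionless rate $\sqrt{gmkT}$. Delays add $gkD$ if their laws may depend on the date, but only $gk\sqrt D+kD$ if they may not. Policies that finish one round of replacements before starting another, as DR-UCB does, pay $gkD$ in both cases. We also give an example in which shortening the delays multiplies the optimal regret by $m$, up to logarithmic factors.

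*Keywords:* hiring, team output, replacement delay, bandit, minimax lower bound, experimental design.

## 1 Introduction

A firm that hires contingent workers learns about them by employing them. Each trial requires a placement fee and a wait for the new worker. Lee, Chao and Duenyas (2026) model these frictions as a multi-play bandit with replacement cost $c$ and delays of mean at most $\bar\omega$. They state a regret bound of $\tilde O(\sqrt{mkT}+km(c+\bar\omega)^2)$ for their policy, DR-UCB, where $\tilde O$ hides logarithmic factors. The policy works in learning cycles: it requests a set of replacements, waits for all of them, and then collects data.

This paper asks how much of that guarantee, and of that design, survives under coarser monitoring.

### 1.1 Motivation for the Modeling Framework

Output is often recorded for a packing line, a kitchen or a delivery van, and not for each person. The firm can then tell two members of a crew apart only by changing who works together. Replacements therefore have a second role. Besides bringing in candidates, they create the variation from which individual productivity is inferred. A friction that limits the number or the timing of replacements also limits what can be learned.

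### 1.2 Main contributions

**Modeling contributions.** We divide the $m$ positions into crews of size $g$ and reveal only crew totals. The case $g=1$ is the model of Lee et al., and $g=m$ reveals only the firm's total. Assume $k\ge2m$, let $D$ bound the expected longest of any $m$ delays, and put

$$\Phi=\sqrt{gmkT}+(cg^2k^2mT)^{1/3}+ck. \tag{1}$$

Theorem 5.4 establishes the following minimax rates, up to logarithmic factors and the cap $mT$.

| Delay laws | Policies | Minimax regret |
|---|---|---|
| May depend on the date | All | $\Phi+gkD$ |
| Do not depend on the date | All | $\Phi+gk\sqrt D+kD$ |
| Do not depend on the date | Cycle policies | $\Phi+gkD$ |

For $g=1$, all three rates reduce to $\sqrt{mkT}+k(c+D)$. For larger crews, they can differ by a factor of order $\min\{g,\sqrt D\}$.

**Methodological contributions.** First, we bound the information in an adaptively chosen staffing history by the number of replacements it contains. Few replacements force the history to be close to a matrix of low rank. Unknown differences among ordinary workers then hide the best ones.

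Second, we attain the smaller rate by requesting replacements at independent random times. Lee et al. treat the intermediate workforces that arise during a transition as a source of regret. Our staggered policy draws all of its comparisons from them.

Section 2 discusses related work, and Section 3 gives the model. Section 4 describes the policy, Section 5 states the bounds, and Section 6 gives the example. Section 7 lists what remains open. The proofs are in the appendices.

## 2 Literature Review

### 2.1 Learning About Workers in Teams

The difficulty of measuring individual contributions to joint output goes back to Alchian and Demsetz (1972). Johari et al. (2018) study learning from team outcomes that are determined by the strongest or weakest member. Our outputs are additive, and our replacement process is that of Lee et al. (2026), the closest earlier work.

### 2.2 Multi-Armed Bandit Learning

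**Individual and aggregate feedback.** Without frictions, individual feedback gives regret $\tilde O(\sqrt{mkT})$ (Kveton et al. 2015). For total feedback, Rejwan and Mansour (2020) obtain $\tilde O(m\sqrt{kT})$. They combine Hadamard designs with the accept-and-reject scheme of Bubeck et al. (2013), and we borrow both devices. Our contribution concerns the terms involving $c$ and $D$.

**Bandits with replacement costs.** Agrawal et al. (1990) treat multiple plays with individual feedback. For a single play, Simchi-Levi and Xu (2019) show that $\Theta(k\log\log T)$ switches are necessary and sufficient for near-optimal regret. Dong and Tan (2024) combine total feedback with a cost per replaced arm, and prove an adversarial lower bound of order $(ck)^{1/3}(mT)^{2/3}$ up to logarithms. Their construction, following Dekel et al. (2014), needs rewards that drift over time, so it does not apply to workers of fixed productivity. We use the same device of clipping Gaussian rewards.

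**Adaptive sensing and experimental design.** Averaging a testing bound over coordinates follows Arias-Castro et al. (2013). Hiding a spike in a Gaussian background is standard in sparse recovery (Price and Woodruff 2013). Those works limit the number of measurements, whereas we limit the movement between them. Designs with few level changes (Coster and Cheng 1988) and staggered rollouts (Xiong et al. 2024) are established topics in experimental design. We know of no earlier regret bound for aggregate feedback with delayed replacements.

## 3 Problem Formulation

### 3.1 Problem Statement: Hiring into Crews

There are $k\ge2m$ workers and $m=ng$ positions, divided into $n$ crews of size $g$. An initial assignment is given. Worker $i$ has output $X_t^{(i)}\in[0,1]$ in period $t$. Outputs are independent across workers and periods, and those of worker $i$ have a fixed law with mean $\mu_i$. We call the collection of these laws an *instance*.

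Let $A_t$ be the workforce in period $t$, and let $a_{t,q}\in\{0,1\}^k$ indicate the members of crew $q$. The firm observes the crew totals

$$Y_{t,q}=\sum_i a_{t,q}(i)X_t^{(i)},\qquad q=1,\dots,n.$$

### 3.2 Replacement Delays and Replacement Frictions

At the start of period $t$, the firm may issue requests $(i,j)$, where $i$ is employed and $j$ is not. Each request costs $c\ge0$, and a worker may belong to at most one pending request. The request completes in period $t+\omega_{i,j}^{(t)}$, before production, and $j$ then takes the position of $i$. The firm sees each completion. Assignments change in no other way.

The delays are nonnegative integers, independent of one another and of the outputs. For an integer $D\ge0$, we call them **$D$-bounded** if the maximum of any $m$ of them has expectation at most $D$. Thus $D$ bounds the expected length of a transition. Delays that never exceed $D$ qualify, and delays with means at most $\bar\omega$ qualify with $D=\lceil m\bar\omega\rceil$.

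Delays are **stationary** if the law of $\omega_{i,j}^{(t)}$ does not depend on $t$. It may still depend on $(i,j)$. We use three examples:

- *Constant delays* all equal the same integer.
- *Geometric delays* of mean $\bar\omega$ have support $\{0,1,\dots\}$ and success probability $1/(1+\bar\omega)$.
- *Cohort delays* are $\omega_{i,j}^{(t)}=(-t)\bmod(D+1)$. New workers then start only in periods divisible by $D+1$. These delays are $D$-bounded, and they are not stationary when $D\ge1$.

A **cycle policy** issues requests only in periods that begin with no request pending. DR-UCB has this form.

### 3.3 Objective

Fix a set $A^*$ of $m$ workers with the largest means, and write $\mu(A)=\sum_{i\in A}\mu_i$. Let $N_T$ count the requests issued by period $T$, and let $S_H$ count those completed by period $H$. Define

$$\operatorname{Loss}(H)=\mathbb E\sum_{t=1}^H\big(\mu(A^*)-\mu(A_t)\big),\qquad \operatorname{Regret}(T)=\operatorname{Loss}(T)+c\,\mathbb E N_T.$$

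The firm knows $k,m,g,T,c$ and $D$, and it may randomize. Throughout, $\ell=\lceil\log(4kT)\rceil\ge3$, and $\lesssim$ denotes an inequality up to a universal constant.

## 4 CrewSelect: A Learning-Based Policy

The policy has a selection rule and a comparison module. Its parameter $s\in\{1,\dots,g\}$ controls how often each worker is rehired. A *batch* is a set of simultaneous requests, followed by a wait until all have completed.

The comparison module receives disjoint pairs $(i_e,j_e)$, with $i_e$ employed and $j_e$ not employed. It also receives an accuracy $\eta\le1/\ell$ and a value of $s$. It alternates the two workers of each pair in one position, estimates $\delta_e=\mu_{j_e}-\mu_{i_e}$, and restores the original assignment.

### 4.1 Selection Rule

The policy keeps a set $P$ of permanent workers and a set $W$ of undecided workers. Initially $P=\emptyset$ and $W=[k]$. Put

$$\epsilon_r=2^{-r},\qquad \epsilon^*=\ell^{3/2}g\sqrt{k/(smT)}.$$

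For $r=0,1,\dots$, let $A$ be the current workforce and $f=m-|P|$. If $\epsilon_r\le\epsilon^*$ or $|W|=f$, the policy keeps $A$ for the remaining periods. Otherwise it runs phase $r$:

1. **Build a tree.** Label the smaller of $W\cap A$ and $W\setminus A$ as $x_1,\dots,x_h$, and the other as $y_1,\dots,y_{h'}$. Join $y_l$ to $x_{1+((l-1)\bmod h)}$. Also join it to those of $x_{2l}$ and $x_{2l+1}$ that exist.
2. **Compare.** Split the edges of the first kind into $\lceil h'/h\rceil$ matchings, and the remaining edges into two. Run the comparison module on each matching with $\eta=\epsilon_r/(36\ell)$.
3. **Score.** Give $x_1$ score zero. Score every other worker by summing the estimated differences along the tree. Let $z$ be the $f$-th largest score.
4. **Update.** Use one batch to employ $P$ and $f$ workers with the highest scores. Move workers scoring above $z+\epsilon_r/6$ from $W$ to $P$. Delete workers scoring below $z-\epsilon_r/6$ from $W$.

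### 4.2 Comparison in Cycles

Let $p$ be the power of two with $s<p\le2s$. Take a $p\times p$ Hadamard matrix $(\sigma_{ue})$ with an all-ones column, and set $L=\lceil16\ell g/(s\eta^2)\rceil$.

Split the pairs of each crew into at most $\lceil g/s\rceil$ groups of size at most $s$. Treat the groups one after another, with all crews moving in step. Give the pairs of a group distinct columns other than the all-ones column.

For each row $u$, use a batch to employ $j_e$ if $\sigma_{ue}=1$ and $i_e$ otherwise. Hold this assignment for $L$ periods and record the crew's average output $\bar Y_u$. After the last row, restore the assignment with one batch and return

$$\hat\delta_e=\frac2p\sum_u\sigma_{ue}\bar Y_u.$$

With this module, CrewSelect is a cycle policy.

### 4.3 Staggered Comparison

Set

$$w=\lceil g/s\rceil+1,\qquad L=2\lceil g/(s\ell\eta^2)\rceil,\qquad M=2^{13}s\ell^2.$$

The module runs $M$ *frames*. Within a frame, number the periods from 1 and divide them into *windows* of length $L$. Request each pair $(i_e,j_e)$ at an independent time $u_e$, uniform on $\{1,\dots,wL\}$. Let $\tau_e$ be its completion time. Continue to the end of the window containing the last completion, and then reverse all the replacements in one batch.

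Fix a crew. For a window $b$, let $Z_b$ be $L^{-1/2}$ times the crew's output in the second half of $b$ minus its output in the first half. With $o_e=(\tau_e-1)\bmod L$, define a vector $v_b$, indexed by the crew's pairs, by

$$v_b(e)=L^{-1/2}\min\{o_e,L-o_e\}\,\mathbb 1\{\tau_e\in b\}. \tag{2}$$

Return the least-squares estimate

$$\hat\delta=\Big(\sum_bv_bv_b^\top\Big)^{-1}\sum_bv_bZ_b,$$

where the sums run over the windows of all frames. Return zero if the matrix is singular.

In phase $r$, CrewSelect calls this module with $s$ replaced by

$$s_r=\min\{s,\lceil g/(\epsilon_r\sqrt D)\rceil\},$$

where $s_r=s$ if $D=0$.

## 5 Theoretical Guarantee

All results assume the model of Section 3. We begin with the lower bounds, which hold even if the firm knows the delay laws.

**Proposition 5.1 (Turnover lower bound).** *Fix any delay laws and $S>0$. If a policy has $\mathbb ES_T\le S$ on every instance, then on some instance*

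$$\operatorname{Loss}(T)\gtrsim\frac1\ell\min\Big\{mT,\ \sqrt{gmkT}+gk\sqrt{mT/S}\Big\}.$$

With $\Phi$ as in (1), define

$$R_1(x)=\min\{mT,\ \Phi+gkx\},\qquad R_2(x)=\min\{mT,\ \Phi+gk\sqrt x+kx\}.$$

**Proposition 5.2 (Regret lower bounds).**

*(i) Under constant or geometric delays of mean $\bar\omega$, every policy has $\operatorname{Regret}(T)\gtrsim R_2(\bar\omega)/\ell$ on some instance.*

*(ii) Under cohort delays, every policy has $\operatorname{Regret}(T)\gtrsim R_1(D)/\ell$ on some instance. The same holds for every cycle policy under the constant delay $D$.*

The next result shows that these bounds are attainable.

**Theorem 5.3 (Performance of CrewSelect).** *Fix $s\in\{1,\dots,g\}$, any instance, and any $D$-bounded delays.*

*(i) With comparison in cycles, $N_T\le4\ell sk$ and*

$$\operatorname{Loss}(T)\lesssim\ell^{3/2}g\sqrt{mkT/s}+gkD.$$

*(ii) With staggered comparison and stationary delays, $N_T\lesssim\ell^3sk$ and*

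$$\operatorname{Loss}(T)\lesssim\ell^{3/2}g\sqrt{mkT/s}+\ell^4\big(gk\sqrt D+kD\big).$$

**Theorem 5.4 (Minimax regret).** *Consider the infimum over policies of the supremum of $\operatorname{Regret}(T)$ over instances and delay laws. For a universal constant $C$, it lies between $R/(C\ell)$ and $C\ell^4R$, where*

*(a) $R=R_1(D)$ for all policies and all $D$-bounded delays;*

*(b) $R=R_2(D)$ for all policies and stationary $D$-bounded delays;*

*(c) $R=R_1(D)$ for cycle policies and stationary $D$-bounded delays.*

The motivating case in Lee et al. is geometric availability. There the rate can be written in terms of the mean delay.

**Corollary 5.5.** *Over geometric delays whose means depend on the incoming worker and are at most $\bar\omega$, the minimax regret lies between $R_2(\bar\omega)/(C\ell)$ and $C\ell^5R_2(\bar\omega)$.*

**Explanation of regret.** Proposition 5.1 shows that the frictionless rate, when it is well below $mT$, requires about $gk$ replacements. Balancing $gk\sqrt{mT/S}$ against $cS$ gives the cube-root term in (1).

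A constant delay allows each position to be refilled once every $D+1$ periods. Substituting $S=mT/(D+1)$ gives the term $gk\sqrt D$.

Cohort delays allow just as many replacements, but only on a few dates. Each date supplies $n$ new linear equations for the means, and about $k$ equations are needed. Learning thus takes about $kD/n$ periods, and each of them loses about $m$. This gives $gkD$.

**High replacement cost.** Put $\Lambda=\sqrt{mT/(gk)}$ and suppose $\Lambda\ge1$. All friction terms in $R_1$ are at most $\sqrt{gmkT}$ exactly when $c\le\Lambda$ and $D\le\Lambda$. For $R_2$, the condition on the delay relaxes to $D\le\min\{\Lambda^2,g\Lambda\}$. The cube-root term is the largest term of $\Phi$ when $\Lambda<c<g^{3/2}\Lambda$. This range is empty under individual monitoring.

## 6 An Example in Which Shorter Delays Hurt

In their simulations, Lee et al. find that longer delays can help a policy that replaces too often. With crew totals, longer delays can also help the optimal policy.

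Take $g=m$, $k=2m$, $D=m^2$, $T=m^3$ and $c\le m$. Suppose first that every hire takes exactly $D$ periods. Then $R_2(D)=\Theta(m^3)$, and staggered CrewSelect has regret $\tilde O(m^3)$.

Now move to cohort delays. No hire takes longer than before, and the average delay over request dates is halved. Yet $R_1(D)=mT=m^4$. By Proposition 5.2(ii), every policy has worst-case regret of order at least $m^4/\log m$. This is within a logarithmic factor of the guarantee of never replacing anyone. A firm that keeps the constant delay but uses a cycle policy faces the same lower bound.

## 7 Concluding Remarks

With crew-level output, the length of a delay does not determine its cost. It also matters whether the firm can spread start dates over time. Learning cycles give up this option, and the resulting loss can grow linearly with crew size.

We have not determined the logarithmic factors or treated $k<2m$. Our delay terms are tight in $D$, and also in the mean for constant and geometric delays. For heavy-tailed delays constrained only by their mean, we obtain the upper bounds only with $D=\lceil m\bar\omega\rceil$. Closing that gap is left open.

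# Appendices: Proofs

## A Proof of the Lower Bounds

Fix a policy, the delay laws, and an integer $1\le H\le T$. Note that $\operatorname{Loss}(H)\le\operatorname{Loss}(T)$. For $\Delta>0$, define

$$V=\sum_{t\le H}\sum_qa_{t,q}a_{t,q}^\top,\qquad G=\frac{\Delta^2}{g}V,\qquad d_H(\Delta)=\operatorname{tr}\big[G(I+G)^{-1}\big].$$

The quantity $d_H(\Delta)\in[0,k]$ is the effective dimension of the staffing history. Put $\kappa=2^{-15}k/\ell$.

### A.1 Bounding the Effective Dimension

**Lemma A.1.** *On every sample path,*

$$d_H(\Delta)\le\min\Big\{\frac{\Delta^2mH}{g},\ \operatorname{rank}V,\ n+\frac{3\Delta}{g}\sqrt{mHS_H}\Big\}.$$

**Proof.** The matrix $G(I+G)^{-1}$ is at most $I$ and at most $G$ in the semidefinite order. For every orthogonal projection $\Pi$, it follows that

$$d_H(\Delta)\le\operatorname{rank}\Pi+\frac{\Delta^2}{g}\sum_{t\le H}\sum_q\|(I-\Pi)a_{t,q}\|^2. \tag{3}$$

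Taking $\Pi=0$ gives the first bound. Projecting onto the range of $V$ gives the second.

For the third, fix $x>0$ and divide time into blocks of length $\lceil x\rceil$. Let $\Pi$ project onto the span of the crew vectors in the first periods of the blocks. Its rank is at most $n(1+H/x)$.

If $t'$ is the first period of the block containing $t$, then

$$\|(I-\Pi)a_{t,q}\|^2\le\|a_{t,q}-a_{t',q}\|^2.$$

The right side is at most twice the number of completions in crew $q$ during $(t',t]$. Each completion is counted for at most $\lceil x\rceil-1\le x$ values of $t$. Hence (3) gives

$$d_H(\Delta)\le n+\frac{nH}{x}+\frac{2\Delta^2S_Hx}{g}.$$

The infimum over $x$ is $n+\Delta\sqrt{8mHS_H}/g$. ∎

### A.2 Hiding the Best Workers

Draw $J_1,\dots,J_m$ independently and uniformly from $[k]$. Call the members of $J=\{J_1,\dots,J_m\}$ *stars*. The expected number of repeated draws is at most $m(m-1)/(2k)\le m/4$. Therefore

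$$\mathbb E|J\setminus A_t|\ge\frac{3m}{4}-\sum_{r=1}^m\mathbb P(J_r\in A_t). \tag{4}$$

Suppose every star's mean exceeds every other mean by at least $\gamma$. Since $|J|\le m$, each absent star can be swapped for a distinct employed non-star. The loss in period $t$ is then at least $\gamma|J\setminus A_t|$.

**Lemma A.2.** *If $\mathbb ES_H\le k/8$ on every instance, then $\operatorname{Loss}(H)\ge mH/8$ on some instance.*

**Proof.** Let stars always produce 1 and all other workers produce 0. Fix $r$, and run the policy with star set $K=\{J_{r'}:r'\ne r\}$. The expected number of workers employed by period $H$ is at most $m+k/8\le5k/8$.

The draw $J_r$ is independent of this run. If $J_r$ is never employed in it, then adding $J_r$ to the stars leaves the first $H$ periods unchanged. Thus $\mathbb P(J_r\in A_t)\le5/8$ for $t\le H$. By (4), $\mathbb E|J\setminus A_t|\ge m/8$. Sum over $t$. ∎

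**Lemma A.3.** *Let $0<\Delta\le1/8$. If $\mathbb E\,d_H(\Delta)\le\kappa$ on every instance, then $\operatorname{Loss}(H)\ge m\Delta H/16$ on some instance.*

**Proof.** *Construction.* Let $B=16\sqrt\ell$, and write $\bar x$ for $x$ clipped to $[-B/4,B/4]$. Let $\xi_i$ and $\zeta_{t,i}$ be independent standard normal variables. For a star set $K\subseteq[k]$, put

$$\mu_i=\frac12+\Delta\mathbb 1\{i\in K\}+\frac\Delta B\bar\xi_i,\qquad X_t^{(i)}=\mu_i+\frac1B\bar\zeta_{t,i}.$$

For each value of $\xi$, this is an instance with outputs in $[0,1]$ and means $\mu_i$. Stars exceed non-stars by at least $\Delta/2$.

Let $Q_K$ be the law of the history through period $H$ when the clipping is removed and $\xi$ is integrated out. We extend the policy arbitrarily to observations outside their usual range. We include its random seed and all the delays in the history.

The clipped and unclipped runs agree except with probability

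$$\beta\le2kTe^{-8\ell}\le e^{-7\ell}\le2^{-15}/\ell.$$

Consequently, for every $K$,

$$\mathbb E_{Q_K}d_H(\Delta)\le\kappa+k\beta\le2\kappa. \tag{5}$$

*Information about one star.* List the crew observations in order as $u=1,\dots,nH$. After centering and scaling, they become

$$y_u=\frac{B(Y_u-g/2)}{\sqrt g}=\langle x_u,\theta\rangle+z_u,\qquad x_u=\frac{\Delta a_u}{\sqrt g}.$$

Here $\theta=B\mathbb 1_K+\xi$ has law $N(B\mathbb 1_K,I)$. The vector $x_u$ is determined by the preceding history. Given that history and $\theta$, the noise $z_u$ is standard normal.

After $u$ observations, the posterior of $\theta$ is therefore Gaussian, with covariance and mean

$$\Sigma_u=\Big(I+\sum_{v\le u}x_vx_v^\top\Big)^{-1},\qquad \Sigma_u\Big(B\mathbb 1_K+\sum_{v\le u}x_vy_v\Big).$$

Fix $j\notin K$. Given the same preceding history, $y_u$ is Gaussian under both $Q_K$ and $Q_{K\cup\{j\}}$. Its variance is $1+x_u^\top\Sigma_{u-1}x_u$ in both cases, and the two means differ by $B(\Sigma_{u-1}x_u)_j$. By the Sherman–Morrison formula, the conditional Kullback–Leibler divergence is

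$$\frac{B^2}{2}\,\frac{(\Sigma_{u-1}x_u)_j^2}{1+x_u^\top\Sigma_{u-1}x_u}=\frac{B^2}{2}\,(\Sigma_{u-1}-\Sigma_u)_{jj}.$$

These terms telescope, and $\Sigma_{nH}=(I+G)^{-1}$. For $j\in K$ the divergence is zero. The chain rule and (5) now give

$$\sum_{j=1}^k\operatorname{KL}\big(Q_K\,\|\,Q_{K\cup\{j\}}\big)\le\frac{B^2}{2}\,\mathbb E_{Q_K}d_H(\Delta)\le\frac{k}{128}.$$

By Pinsker's and Jensen's inequalities, the average over $j$ of the total variation distances is at most $1/16$. Hence, for $t\le H$,

$$\frac1k\sum_jQ_{K\cup\{j\}}(j\in A_t)\le\frac mk+\frac1{16}\le\frac9{16}. \tag{6}$$

*Conclusion.* Use the random star set $J$. Applying (6) with $K=\{J_{r'}:r'\ne r\}$ gives $\mathbb P(J_r\in A_t)\le9/16$ in the unclipped run. In the clipped run, (4) then gives

$$\mathbb E|J\setminus A_t|\ge m(3/16-\beta)\ge m/8.$$

Each absent star costs at least $\Delta/2$. The loss averaged over instances is thus at least $m\Delta H/16$. ∎

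### A.3 Proof of Proposition 5.1

Let $\mathcal L$ be the supremum of $\operatorname{Loss}(T)$ over instances, and take $H=T$. Use the first bound of Lemma A.1 with $\Delta=\min\{1/8,\sqrt{g\kappa/(mT)}\}$. Lemma A.3 gives

$$\mathcal L\gtrsim\min\{mT,\sqrt{g\kappa mT}\}. \tag{7}$$

We claim that also

$$\mathcal L\gtrsim\min\{mT,\ g\kappa\sqrt{mT/S}\}. \tag{8}$$

There are three cases.

- If $S\le k/8$, apply Lemma A.2.
- If $n\le\kappa/2$, take $\Delta=\min\{1/8,\ g\kappa/(6\sqrt{mTS})\}$. The third bound of Lemma A.1 and Jensen's inequality give $\mathbb E\,d_T(\Delta)\le\kappa$. Apply Lemma A.3.
- Otherwise $g\kappa<2m\le k<8S$. Then $g\kappa\sqrt{mT/S}\le\sqrt{8g\kappa mT}$, so (7) implies (8).

Combining (7) and (8), and substituting $\kappa=2^{-15}k/\ell$, proves the proposition. ∎

### A.4 Proof of Proposition 5.2

Let $\mathcal R$ be the supremum of the policy's regret over instances. It suffices to prove $\mathcal R\gtrsim\min\{mT,x\}/\ell$ separately for each term $x$ of the claimed rate.

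**The terms of $\Phi$.** This step holds for all delay laws. Inequality (7) gives the term $\sqrt{gmkT}$, and it shows that $\mathcal R>0$.

If $c>0$, then $\mathbb ES_T\le\mathcal R/c$ on every instance. Either $\mathcal R\ge ck/8$, or Lemma A.2 gives $\mathcal R\ge mT/8$. This proves the term $ck$. Proposition 5.1 also gives

$$\mathcal R\gtrsim\ell^{-1}\min\{mT,\ gk\sqrt{cmT/\mathcal R}\}.$$

Solving for $\mathcal R$ yields the term $(cg^2k^2mT)^{1/3}$.

**Constant and geometric delays.** A request issued in period $t$ ties up its position during $t,\dots,t+\omega$. For each position, these intervals are disjoint.

With a constant delay, each completed request uses $1+\bar\omega$ periods. With geometric delays, $\mathbb P(\omega=x)=\mathbb P(\omega\ge x)/(1+\bar\omega)$ for every integer $x\ge0$. So the probability that a request completes by period $H$ equals the expected number of periods it ties up through $H$, divided by $1+\bar\omega$. In both cases,

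$$\mathbb ES_H\le\frac{mH}{1+\bar\omega}. \tag{9}$$

Taking $H=T$ in (9) and applying Proposition 5.1 gives the term $gk\sqrt{\bar\omega}$.

Next take $H=\min\{T,\lfloor k(1+\bar\omega)/(8m)\rfloor\}$. If $H\ge1$, then (9) and Lemma A.2 give $\mathcal R\ge mH/8\gtrsim\min\{mT,k\bar\omega\}$. If $H=0$, then $k\bar\omega<8m\le8\sqrt{gmkT}$, so this term is already covered. This proves (i).

**Cohort delays and cycle policies.** We may assume $D\ge1$. In both settings of (ii), nothing completes in the first $D$ periods, and distinct completion dates are more than $D$ periods apart. Hence $\operatorname{rank}V\le n(1+H/D)$.

If $n\le\kappa/2$, take $H=\min\{T,\lfloor\kappa D/(2n)\rfloor\}\ge1$. Then $\operatorname{rank}V\le\kappa$. Lemmas A.1 and A.3 with $\Delta=1/8$ give

$$\mathcal R\ge mH/128\gtrsim\min\{mT,g\kappa D\}.$$

If $n>\kappa/2$, then $g\kappa<2m$. Take $H=\min\{T,D\}$, so that $S_H=0$. Lemma A.2 gives the same conclusion. This proves the term $gkD$, and hence (ii). ∎

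## B Proof of the Upper Bounds

We use two standard inequalities.

**Hoeffding's inequality.** For independent $X_u\in[0,1]$ and fixed coefficients $\alpha_u$,

$$\mathbb P\Big(\Big|\sum_u\alpha_u(X_u-\mathbb EX_u)\Big|>\eta\Big)\le2\exp\Big(-2\eta^2\Big/\sum_u\alpha_u^2\Big).$$

**Matrix Chernoff bound** (a consequence of Tropp 2012, Theorem 1.1). Let $\Gamma_1,\dots,\Gamma_M$ be independent positive semidefinite matrices of order at most $g$. Suppose $\|\Gamma_u\|\le\rho$ and $\sum_u\mathbb E\Gamma_u\succeq\lambda I$. Then

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_u\Gamma_u\Big)\le\lambda/2\Big)\le g\,e^{-\lambda/(8\rho)}.$$

For the analysis, we let the policy continue past period $T$, which can only increase its loss and its number of requests. A batch takes at most $D+1$ periods in expectation.

Within one call to a comparison module, assignments depend only on the module's randomization and the delays. We call these variables the *timing*. Conditional on the timing, the outputs are still independent. Both lemmas below hold conditionally on the history before the call.

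### B.1 Comparison in Cycles

**Lemma B.1.** *Under $D$-bounded delays, comparison in cycles uses at most $3s$ requests per pair. Its expected duration is $O(\ell g^2/(s\eta^2)+gD)$. Each estimate has error greater than $\eta$ with probability at most $e^{-6\ell}$.*

**Proof.** Each pair is requested at most $p+1\le3s$ times. The expected duration is at most

$$\lceil g/s\rceil(p+1)(L+D+1)\le6g(L+D+1),$$

which has the stated order.

Given the timing, the mean of $\bar Y_u$ is a constant plus $\frac12\sum_e\sigma_{ue}\delta_e$. The chosen columns are orthogonal to one another and to the all-ones column, so $\hat\delta_e$ is unbiased. Its squared coefficients on the individual outputs sum to $4g/(pL)\le\eta^2/(4\ell)$. Hoeffding's inequality bounds the error probability by $2e^{-8\ell}\le e^{-6\ell}$. ∎

### B.2 Staggered Comparison

**Lemma B.2.** *Under stationary $D$-bounded delays, staggered comparison uses $O(\ell^2s)$ requests per pair. Its expected duration is $O(\ell g^2/(s\eta^2)+\ell^2sD)$. Each estimate has error greater than $\eta$ with probability at most $e^{-6\ell}$.*

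**Proof.** *Requests and duration.* Each pair is requested $2M$ times. A frame lasts at most $(w+1)L+2D+1$ periods in expectation. We have $w+1\le4g/s$. Since $\eta\le1/\ell$, we also have $L\le4g/(s\ell\eta^2)$. Multiplying by $M$ gives the stated duration.

*The regression.* Fix a crew. A position whose occupant stays fixed throughout window $b$ contributes zero to the mean of $Z_b$. If $\tau_e\in b$, then $j_e$ works the last $L-o_e$ periods of the window. Its presence in the second half exceeds its presence in the first half by $\min\{o_e,L-o_e\}$. Thus, by (2),

$$\mathbb E[Z_b\mid\text{timing}]=\langle v_b,\delta\rangle.$$

*The expected design of a frame.* Let $\Gamma=\sum_bv_bv_b^\top$, summed over one frame. We set $v_b=0$ for windows beyond the end of the frame.

By stationarity, the delay of pair $e$ is independent of $u_e$. Conditional on that delay, $\tau_e$ is uniform on $wL$ consecutive integers. Therefore $o_e$ is uniform on $\{0,\dots,L-1\}$, and

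$$\mathbb P(\tau_e\in b)\le1/w\le1/2\quad\text{for every }b. \tag{10}$$

The times $\tau_e$ are independent across pairs. The matrices $\Gamma$ of different frames are independent and identically distributed.

Since $L$ is even, $\mathbb E\min\{o_e,L-o_e\}=L/4$. Jensen's inequality gives $\sum_b\mathbb E\,v_b(e)^2\ge L/16$. By (10) and the Cauchy–Schwarz inequality, $\operatorname{Var}v_b(e)\ge\frac12\mathbb E\,v_b(e)^2$. The coordinates of $v_b$ are independent, so

$$\mathbb E\Gamma\succeq\sum_b\operatorname{Cov}(v_b)\succeq\frac L{32}I. \tag{11}$$

*The norm of a frame's design.* Let $\nu$ be the largest number of the crew's completions in one window of the frame. The vectors $v_b$ have disjoint supports, and $v_b(e)^2\le L/4$. Hence $\|\Gamma\|\le\nu L/4\le gL/4$.

If $\nu>8s\ell$, then some pair shares its window with $8s\ell$ others. Using (10), independence, and $g/w\le s$, we get

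$$\mathbb P(\nu>8s\ell)\le g\binom g{8s\ell}w^{-8s\ell}\le g\Big(\frac e{8\ell}\Big)^{8s\ell}\le ge^{-8\ell}.$$

Put $\tilde\Gamma=\Gamma\,\mathbb 1\{\nu\le8s\ell\}$. Then $\|\tilde\Gamma\|\le2s\ell L$, and (11) gives

$$\mathbb E\tilde\Gamma\succeq\Big(\frac L{32}-\frac{g^2L}{4}e^{-8\ell}\Big)I\succeq\frac L{64}I.$$

*Combining the frames.* Apply the matrix Chernoff bound to the $M$ truncated matrices, with $\rho=2s\ell L$ and $\lambda=ML/64=128s\ell^2L$. Except with probability $ge^{-8\ell}$, the sum $\Gamma_{\rm all}$ of the untruncated matrices satisfies

$$\Gamma_{\rm all}\succeq64s\ell^2L\,I.$$

Condition on a timing for which this holds. The least-squares estimate is unbiased. The windows are disjoint, and the squared coefficients of each $Z_b$ on the individual outputs sum to $g$. The squared coefficients of $\hat\delta_e$ therefore sum to

$$g(\Gamma_{\rm all}^{-1})_{ee}\le\frac g{64s\ell^2L}\le\frac{\eta^2}{128\ell}.$$

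By Hoeffding's inequality, the total error probability is at most $ge^{-8\ell}+2e^{-256\ell}\le e^{-6\ell}$. ∎

### B.3 Proof of Theorem 5.3

**The tree.** For $l\ge2$, the graph of Step 1 contains the path $x_l,\ y_{\lfloor l/2\rfloor},\ x_{\lfloor l/2\rfloor}$. Every $y_l$ is adjacent to one of $x_1,\dots,x_h$. Thus the graph is connected, and every vertex is within distance $2\log_2h+1\le3\ell$ of $x_1$. It has $h+h'-1$ edges, so it is a tree. The number of matchings is at most $\lceil h'/h\rceil+2\le2k/h$.

**The number of requests.** Step 4 preserves $P\subseteq A\subseteq P\cup W$ and $f\ge1$ whatever the estimates are, so the policy is always well defined. Since $\epsilon^*\ge T^{-1/2}$, there are at most $\ell$ phases. Each phase compares fewer than $k$ pairs and makes at most $k$ further requests. Lemmas B.1 and B.2 give the stated bounds on $N_T$.

**The invariant.** Let $\mathcal G_r$ be the event that every estimate made before phase $r$ meets its accuracy. We claim that on $\mathcal G_r$, at the start of phase $r$,

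$$P\subseteq A^*\subseteq P\cup W,\qquad\max_{i,j\in W}|\mu_i-\mu_j|\le\epsilon_r. \tag{12}$$

This holds for $r=0$. Suppose it holds for $r$, and that the estimates of phase $r$ are accurate. Then the score of worker $i$ is within $3\ell\eta=\epsilon_r/12$ of $\mu_i-\mu_{x_1}$.

Let $\mu^\circ$ be the $f$-th largest mean in $W$. The threshold $z$ is within $\epsilon_r/12$ of $\mu^\circ-\mu_{x_1}$. A worker moved to $P$ therefore has mean above $\mu^\circ$ and belongs to $A^*$. A deleted worker has mean below $\mu^\circ$ and does not belong to $A^*$. The remaining means differ by at most $\epsilon_r/3+\epsilon_r/6=\epsilon_{r+1}$. This proves (12).

**The loss.** There are at most $k\ell$ estimates. Inaccurate ones contribute at most $mT\cdot k\ell e^{-6\ell}\le1$ to the expected loss.

On $\mathcal G_r$, every workforce in phase $r$ consists of $P$ and $f$ members of $W$. This includes all intermediate workforces. Since $A^*$ has the same form, each workforce misses at most $h=\min\{f,|W|-f\}$ members of $A^*$. The loss per period is therefore at most $h\epsilon_r$.

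Let $t_r\ge D+1$ bound the expected duration of one comparison in phase $r$. The event $\mathcal G_r$ is determined before the phase begins. So the phase contributes at most

$$h\epsilon_r\Big(\frac{2k}{h}t_r+D+1\Big)\le3k\epsilon_rt_r.$$

If all estimates are accurate, the loss after the last phase is at most $mT\epsilon^*$, by (12). Summing over the phases that are run, we also have $\sum_r\epsilon_r\le2$ and $\sum_r1/\epsilon_r\le2/\epsilon^*$.

For comparison in cycles, Lemma B.1 gives $t_r\lesssim\ell^3g^2/(s\epsilon_r^2)+gD$. Hence

$$\operatorname{Loss}(T)\lesssim mT\epsilon^*+\frac{\ell^3g^2k}{s\epsilon^*}+gkD\lesssim\ell^{3/2}g\sqrt{mkT/s}+gkD.$$

For staggered comparison, Lemma B.2 gives $t_r\lesssim\ell^3g^2/(s_r\epsilon_r^2)+\ell^2s_rD$. The choice of $s_r$ ensures that

$$\frac{g^2}{s_r\epsilon_r}\le\frac{g^2}{s\epsilon_r}+g\sqrt D,\qquad s_r\epsilon_rD\le g\sqrt D+\epsilon_rD.$$

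Summing $3k\epsilon_rt_r$ over at most $\ell$ phases proves (ii). ∎

## C Proof of the Minimax Results

**Proof of Theorem 5.4.** The lower bounds follow from Proposition 5.2. Cohort delays and the constant delay $D$ are both $D$-bounded, and the latter is stationary.

For the upper bounds, take $s=g$ if $c=0$. Otherwise put

$$s_0=\Big(\frac{g^2mT}{c^2k}\Big)^{1/3},\qquad s=\min\{g,\lceil s_0\rceil\}.$$

Since $g\sqrt{mkT/s_0}=cks_0=(cg^2k^2mT)^{1/3}$, we have

$$g\sqrt{mkT/s}+cks\le2\Phi.$$

Theorem 5.3(i) now gives the uncapped bounds in (a) and (c), and Theorem 5.3(ii) gives the one in (b). When the cap $mT$ is smaller, use the cycle policy that makes no requests. ∎

**Proof of Corollary 5.5.** The lower bound is Proposition 5.2(i).

For the upper bound, each delay satisfies $\mathbb P(\omega>x)\le e^{-x/(1+\bar\omega)}$. A union bound and integration show that the delays are $D$-bounded with

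$$D=\lceil(1+\bar\omega)(1+\log m)\rceil\lesssim\ell(1+\bar\omega).$$

Hence $gk\sqrt D+kD\lesssim\ell(gk+gk\sqrt{\bar\omega}+k\bar\omega)$. Finally, $\min\{mT,gk\}\le\sqrt{gmkT}\le\Phi$, so the extra term $gk$ is absorbed. Thus $R_2(D)\lesssim\ell R_2(\bar\omega)$, and Theorem 5.4(b) completes the proof. ∎
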